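# The Price of a Small Margin in Learning Noisy Recurrent Neural Networks: From Logarithmic to Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sigmoid recurrent networks with $w$ unbounded weights that classify sequences of length $T$ while every neuron is perturbed by $\mathcal N(0,\sigma^2)$ noise. Fathollah Pour and Ashtiani (2023) proved that their sample complexity is logarithmic in $T$. For the ramp loss with margin $\gamma$, that proof gives $O(w\log(wT/\sigma)+w\log(1/\gamma))$ samples. We replace $\log(1/\gamma)$ by
$$\sqrt{\Gamma\log(ew/\Gamma)}+\log\log(1/\gamma),\qquad \Gamma=\min\{w,\log(1/\gamma)\}.$$
The sample complexity therefore remains logarithmic in $T$ at margins as small as $e^{-\mathrm{poly}(T)}$. Our bound also has the optimal dependence on the accuracy, and it allows unbounded, noise-free inputs. Both new terms are necessary. The first is needed for the logistic sigmoid. The second is needed for another smooth sigmoid, whose noisy networks have VC dimension $\Omega(wT)$.

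## 1 Introduction

A recurrent neural network reads a sequence by applying one feedforward block repeatedly and passing part of each output to the next step. Its number of weights $w$ does not grow with the length $T$ of the sequence, but its capacity can. Koiran and Sontag (1998) showed that sigmoid recurrent networks can have VC dimension $\Omega(wT)$.

Fathollah Pour and Ashtiani (2023) found that noise changes this picture. They add Gaussian noise of scale $\sigma$ to the neurons and to the bounded inputs, and they predict with the expected output. They treat the margin $\gamma$ of the ramp loss as a constant. Their proof uses a cover at scale $\gamma\epsilon$, so with $\gamma$ made explicit their sample complexity bound is
$$O\left(\frac{w\log\frac{wT}{\sigma\epsilon}+w\log\frac1\gamma+\log\frac1\delta}{\epsilon^2}\right).\tag{1.1}$$
They also extend the noise-free $\Omega(wT)$ lower bound to the ramp loss, which gives an exponential gap in $T$.

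The margin matters in this comparison. A noise-free network can enlarge its margin by scaling up its output weights, but in a noisy network this scales up the noise too. Moreover, noisy networks forget at a geometric rate (Maass and Sontag, 1999). For fixed $w$ and $\sigma$, two sequences that differ only in their first element can be separated only with margin $e^{-\Omega(T)}$. At such margins (1.1) is at least linear in $T$, and it shows no gap.

We show that the gap persists. For $0<\gamma\le1/3$, define
$$\mu_w(\gamma)=\sqrt{\Gamma\log(ew/\Gamma)}+\log\log(1/\gamma),\qquad\Gamma=\min\{w,\log(1/\gamma)\}.$$
The first term is at most $\min\{\sqrt w,\sqrt{\log(1/\gamma)\log(ew)}\}$.

**Theorem 1 (Informal version of Theorem 8).** *Noisy sigmoid recurrent networks can be learned at margin $\gamma$ from $O(w\log(wT/\sigma)+w\mu_w(\gamma))$ samples, even on unbounded, noise-free inputs.*

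The proof has to overcome two obstacles. First, a cover of the outputs at scale $\gamma$ has $\Omega(1/\gamma)$ elements, so such covers cannot give a doubly logarithmic bound. We instead approximate the output by a piecewise rational function of the weights and count sign patterns. Second, unbounded weights create sharp thresholds, and the neurons of a layer share their noise. The number of pieces can then be exponential in the width. We reduce it by showing that only a few neurons at a time need exact treatment.

**Theorem 2 (Informal version of Theorem 6).** *The term $w\sqrt{\Gamma\log(ew/\Gamma)}$ is necessary for the logistic sigmoid. For another smooth sigmoid, $\Omega(w\min\{T,\log\log(1/\gamma)\})$ samples are necessary at small margins.*

Section 2 defines the model. Sections 3 and 4 state the lower and upper bounds, and Sections 5–7 present the steps of the upper bound. Sections 8 and 9 discuss open questions and related work. The remaining proofs are in the appendices.

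## 2 Preliminaries

### 2.1 Notations

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\operatorname{sgn}0=0$. The symbols $Z,Z'$ denote standard Gaussian vectors, drawn afresh at each use. We write $\mathrm{Last}(y)$ for the last coordinate of $y$ and $\mathrm{First}(y)$ for the others. The positive constants $c,C$, and those in asymptotic notation, depend only on the activation.

### 2.2 Noisy recurrent networks

**Definition 3 (Regular Sigmoid).** A smooth, odd, nondecreasing function $\phi$ is a *regular sigmoid* if, for some $C_\phi\ge1$ and all $t\ge0$ and $k\ge1$,
$$|\phi(t)-\tfrac12|\le C_\phi e^{-t/C_\phi},\qquad\|\phi^{(k)}\|_\infty\le(C_\phi k)^{C_\phi k}.$$
It is *locally cubic* if $\phi(t)=a_\phi t-b_\phi t^3$ near $0$, with $a_\phi,b_\phi>0$.

The logistic sigmoid $1/(1+e^{-t})-1/2$ is bounded in a complex strip, so it is regular by Cauchy's estimates. For a locally cubic example, take $(3t-t^3)/4$ on $[-1,1]$ and extend it by $\pm1/2$. Then convolve it with the density proportional to $e^{-1/(1-4t^2)}$ on $(-1/2,1/2)$. The result is regular because the $k$-th derivative of this standard bump function is at most $C^{k+1}(k!)^2$ in absolute value.

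Throughout, $\phi$ is a regular sigmoid and $\Phi$ applies it coordinatewise.

**Definition 4 (Noisy Recurrent Class).** Fix $p,q,T,w\ge1$, $0<\sigma\le1$ and $\sigma_0\ge0$. An architecture is a list of widths $p_0=p+q-1,\ p_1,\dots,p_k=q$ with $\sum_ip_{i-1}p_i\le w$. Given weight matrices $\theta=(W_1,\dots,W_k)$ and an input $U=(u^{(0)},\dots,u^{(T-1)})\in\mathbb R^{p\times T}$, set $x^{(0)}=0\in\mathbb R^{q-1}$. At time $t$, compute
$$y_1=\Phi\big(W_1(x^{(t)}+\sigma Z,\ u^{(t)}+\sigma_0Z')\big),\qquad y_i=\Phi\big(W_i(y_{i-1}+\sigma Z)\big),\qquad x^{(t+1)}=\mathrm{First}(y_k).$$
Let $h_\theta(U)$ be the expectation of $\mathrm{Last}(y_k)$ at time $T-1$. The class $\mathcal H_w$ consists of these functions, over all architectures and all real weights.

In the *standard setting*, $\sigma_0=\sigma$ and all input coordinates lie in $[-1/2,1/2]$. With the logistic sigmoid and exactly $w$ weights, this is the class of Fathollah Pour and Ashtiani (2023).

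### 2.3 PAC learning with ramp loss

The ramp loss of $h$ on $(U,y)$, where $y=\pm1$, is $\min\{1,\max\{0,1-yh(U)/\gamma\}\}$. The sample complexity $m_{\mathcal H}(\epsilon,\delta,\gamma)$ is the least number of i.i.d. examples from which some learner achieves the following for every distribution: with probability at least $1-\delta$, its expected loss exceeds the infimum over $\mathcal H$ by at most $\epsilon$.

**Definition 5 (Fat-Shattering Dimension).** A class $\mathcal H$ *$\eta$-shatters* $U_1,\dots,U_m$ if there are $t_1,\dots,t_m$ such that, for every $y\in\{\pm1\}^m$, some $h\in\mathcal H$ satisfies $y_i(h(U_i)-t_i)\ge\eta$ for all $i$. The largest such $m$ is $\mathrm{fat}_\eta(\mathcal H)$. If every $t_i$ can be taken to be zero, we say that $\mathcal H$ *separates* the points with margin $\eta$.

## 3 Lower bounds for learning with a small margin

Our lower bounds hold in the standard setting, so they do not rely on large or noise-free inputs.

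**Theorem 6 (Sample Complexity Lower Bounds).** *Let $w\ge C$, $\gamma\le w^{-C}$ and $\epsilon,\delta<1/64$. In each case below there are $p,q$ for which $\mathcal H_w$, in the standard setting, separates at least $cD$ sequences with margin $\gamma$, and*
$$m_{\mathcal H_w}(\epsilon,\delta,\gamma)\ge c\,\frac{D+\log(1/\delta)}{\epsilon^2}.$$

1. *$D=w\sqrt{\Gamma\log(ew/\Gamma)}$, if $\sigma\le w^{-3}$.*
2. *$D=w\min\{\log T,\log\log(1/\gamma)\}$, if $T\ge2$ and $\gamma\le e^{-w}$.*
3. *$D=w\min\{T,\log\log(1/\gamma)\}$, if $T\ge2$, $\gamma\le e^{-w}$ and $\phi$ is locally cubic.*

By Part 3, the classifiers $\operatorname{sgn}h$ can have VC dimension $\Omega(wT)$ even when $\sigma=1$. Hence no margin-free bound that is logarithmic in $T$ holds for all bounded, monotone, Lipschitz activations.

Appendix B constructs the separated sets. The sample complexity bound then follows by the reduction to the 0-1 loss that Fathollah Pour and Ashtiani (2023) use.

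**Lemma 7 (From Separation to Sample Complexity).** *If $\mathcal H$ separates $D\ge1$ points with margin $\gamma$, then $m_{\mathcal H}(\epsilon,\delta,\gamma)\ge c(D+\log(1/\delta))/\epsilon^2$ for $\epsilon,\delta<1/64$.*

*Proof.* For a distribution supported on these points, some $h\in\mathcal H$ has ramp risk equal to the Bayes 0-1 risk. The ramp loss of any predictor dominates the 0-1 loss of its sign. A ramp-loss learner therefore yields an agnostic learner for all labelings of $D$ points. Such a learner needs the stated number of samples (Anthony and Bartlett, 1999, Theorem 5.2). ∎

## 4 PAC learning noisy recurrent networks at every margin

**Theorem 8 (Main Result).** *For every class in Definition 4, every $0<\gamma\le1/3$ and all $\epsilon,\delta\in(0,1)$,*
$$m_{\mathcal H_w}(\epsilon,\delta,\gamma)=O\left(\frac{w\log(2wT/\sigma)+w\,\mu_w(\gamma)+\log(1/\delta)}{\epsilon^2}\right).$$

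Since $\mu_w(\gamma)=O(\log(w/\gamma))$, this implies (1.1). At a constant margin it removes the factor $\log(1/\epsilon)$, the noise on the inputs, and the bound on their size. As $\gamma\to0$, it improves the dependence on the margin exponentially. In a wide range of parameters it is optimal.

**Corollary 9 (Matching Bounds).** *Let $w\ge C$, $\gamma\le w^{-C}$, $\sigma\le w^{-3}$, $\epsilon,\delta<1/64$ and $\log(T/\sigma)=O(\mu_w(\gamma))$. Suppose that $\log\log(1/\gamma)=O(\sqrt w+\log T)$. For locally cubic $\phi$, it suffices that $\log\log(1/\gamma)=O(\sqrt w+T)$. Then, in the standard setting,*
$$\max_{p,q}\,m_{\mathcal H_w}(\epsilon,\delta,\gamma)=\Theta\left(\frac{w\mu_w(\gamma)+\log(1/\delta)}{\epsilon^2}\right).$$

*Proof.* Theorem 8 gives the upper bound. If $\gamma>e^{-w}$, then $\log\log(1/\gamma)\le\sqrt\Gamma$, and Part 1 of Theorem 6 suffices. Otherwise $\mu_w(\gamma)=\sqrt w+\log\log(1/\gamma)$, and we take the larger of Part 1 and Part 2 or 3. ∎

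For example, take the logistic sigmoid with $\sigma=w^{-3}$, $T\ge w$, $\gamma=e^{-T}$ and small constant $\epsilon,\delta$. Bound (1.1) gives $O(wT)$, whereas the worst-case sample complexity is $\Theta(w\log T+w^{3/2})$.

## 5 Sign patterns: the classical view

We bound capacity by partitioning the weight space, in the manner of Goldberg and Jerrum (1995) and Bartlett, Maiorov and Meir (1998). A *cell* of a list of polynomials on $\mathbb R^w$ is a connected component of a set obtained by prescribing each of their signs in $\{-1,0,1\}$.

**Theorem 10 (Basu, Pollack and Roy, 2005).** *A list of $s\ge1$ polynomials of degree at most $\Delta$, where $\Delta\ge1$, has at most $\sum_{j\le w}\binom sj4^j\Delta(2\Delta-1)^{w-1}\le(16s\Delta)^w$ cells.*

We need two rounds of partitioning. A *$\Lambda$-list* is a list of at most $\Lambda$ polynomials of degree at most $\Lambda$.

**Definition 11 (Piecewise Rational Family).** A finite family of functions on $\mathbb R^w$ is *$\Lambda$-rational* if there are a $\Lambda$-list $\mathcal P$ and, for each cell $\Omega$ of $\mathcal P$, a $\Lambda$-list $\mathcal Q_\Omega$ with the following property. For every cell $\Omega'$ of $\mathcal Q_\Omega$, the functions agree on $\Omega\cap\Omega'$ with ratios of polynomials of degree at most $\Lambda$, whose denominator is common and does not vanish there.

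**Lemma 12 (Combining and Counting).**

1. *Given $M$ families that are $\Lambda$-rational, consider products with at most one factor from each. Any finite family of linear combinations of these products is $M\Lambda$-rational.*
2. *A $\Lambda$-rational family of at most $\Lambda$ functions attains at most $(32\Lambda)^{6w}$ sign vectors.*

*Proof.* For the first claim, merge the lists in each round and multiply the $M$ denominators. For the second, there are at most $(16\Lambda^2)^{2w}$ sets $\Omega\cap\Omega'$. On each of them, a function has the sign of its numerator times its denominator. This leaves at most $(32\Lambda^2)^w$ sign vectors per set. ∎

## 6 Rational approximations for a noisy layer

If the activation and the Gaussian density are replaced by piecewise polynomials, averaging over the noise becomes integration over polytopes. Such integrals are piecewise rational in the weights.

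**Lemma 13 (Integration over an Arrangement).** *Let $S\subset\mathbb R^d$ be a fixed simplex. Let $\ell_1,\dots,\ell_k$ be affine functions of $z$ whose coefficients are polynomials in $\theta$ of degree at most $\Delta$, and put $J=\binom{k+d+2}{d+1}$. There are at most $J$ polynomials of degree at most $(d+1)\Delta$ such that the following holds on each of their cells.*

*There is a polynomial $\Pi$ of degree at most $Jd\Delta$ that does not vanish on the cell. For every region $Q(\theta)\subseteq S$ defined by prescribing the signs of the $\ell_i$, and every monomial $P$ of degree at most $D$, the function $\Pi^{D+d}\int_{Q(\theta)}P(z)\,dz$ agrees on the cell with a polynomial of degree at most $(D+d)Jd\Delta$.*

Applying this lemma to a whole layer can make $\log J$ of order $\sqrt w$. The next theorem needs only $O(r)$ hyperplanes at a time. Outside a thin slab, a neuron can be replaced by a polynomial. Inside the slab we keep the neuron and rescale space before treating the next one. After $r$ rescalings the remaining region has negligible probability.

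Put $\varsigma=\sigma/\sqrt2$.

**Theorem 14 (Approximation of One Layer).** *Let $nd\le w$, $R\ge1$, $0<\alpha\le1/3$, and let $1\le r\le\sqrt w$ be an integer. Let $A(\theta)\in\mathbb R^{n\times(d+1)}$ be linear in $\theta\in\mathbb R^w$, and let $K_\theta(x,\cdot)$ be the density of $\Phi\big(A(\theta)(x+\varsigma Z,1)\big)+\varsigma Z'$. Set*
$$N=2wR\,\sigma^{-1}\alpha^{-1/r}\log(1/\alpha),\qquad\Lambda=\big(N(ew/r^2)^r\big)^C,$$
*omitting the factor $\alpha^{-1/r}$ if $r=\lfloor\sqrt w\rfloor$. There is a polynomial $\widetilde K_\theta(x,y)$ in $(x,y)$, whose coefficients form a $\Lambda$-rational family, such that for all $\theta$ and all $x\in[-R,R]^d$,*
$$\int_{[-R,R]^n}|K_\theta(x,y)-\widetilde K_\theta(x,y)|\,dy\le\alpha.$$

## 7 Bounding the fat-shattering dimension of recurrent models

When deterministic polynomial maps are composed, their degrees multiply. When transition kernels are composed, their degrees in the weights only add, because the result is linear in each kernel. The approximation errors also add, as in the total variation argument of Fathollah Pour and Ashtiani (2023). So $T$ enters the degree polynomially, and it enters the capacity logarithmically.

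**Theorem 15 (Fat-Shattering Bound for Noisy Recurrent Networks).** *For every $0<\eta\le1/3$,*
$$\mathrm{fat}_\eta(\mathcal H_w)=O\big(w\log(2wT/\sigma)+w\mu_w(\eta)\big).$$

Theorem 8 follows by clipping the outputs to $[-\gamma,\gamma]$ and chaining. Appendix C proves Lemma 13 and Theorems 14, 15 and 8.

## 8 Conclusion and future work

Noise keeps the sample complexity of recurrent networks logarithmic in $T$ down to exponentially small margins. The cost of the margin first grows like $w\sqrt{\Gamma\log(ew/\Gamma)}$, reaches order $w^{3/2}$ at $\gamma=e^{-w}$, and afterwards grows at most doubly logarithmically.

Two questions remain open. We proved that the doubly logarithmic term cannot be dropped for locally cubic sigmoids, but we do not know whether it can be dropped for the logistic sigmoid. We also do not know whether Part 1 of Theorem 6 holds throughout its range when $\sigma$ is constant.

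## 9 More on related work

The closest results are those of Fathollah Pour and Ashtiani (2022, 2023), which are based on total variation covers. Maass and Orponen (1998) reduce noisy analog computation with a fixed reliability to finite automata. Their VC bound is independent of the length but is not polynomial in the size of the network. The bounds of Chen, Li and Zhao (2020) and of Cheng, Huang and Ma (2024) depend on norms of the weights. Ben Yaacov (2009) and Anderson and Benedikt (2025) show that taking expectations preserves learnability for general classes. Applied here, that approach would start from the capacity of a network with its noise fixed, which can be linear in $T$.

Our proofs adapt several older ideas. The rescaling in Theorem 14 is the space dilation of Shor (1970). Part 1 of Theorem 6 guesses a witness and tosses a fair coin if verification fails, as in the proof that $\mathsf{NP}\subseteq\mathsf{PP}$ (Gill, 1977). Part 2 reads bits from the sign of a polynomial in a weight, as DasGupta and Sontag (1996) do. Part 3 extracts bits with an expanding map, as Koiran and Sontag (1998) do. It cancels the noise with the complex Gaussian identity that Stefanski (1989) used for unbiased estimation.

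## A Miscellaneous facts

**Lemma 16 (Polynomial Approximations).** *Let $L,a\ge1$ and $0<\rho<1$. Polynomials achieve uniform error $e^{-L}$ in each of these cases:*

1. *for $\phi$ on $[-a,a]$, with degree $(2aL)^{O(1)}$;*
2. *for $\frac12\operatorname{sgn}t$ on $\rho\le|t|\le1$, with degree $O(L/\rho^2)$ and with absolute value at most $1/2$ on $[-1,1]$;*
3. *for $e^{-t}$ on $[0,a]$, with degree $O(a+L)$.*

*Proof.* Jackson's theorem (Cheney, 1966, Chapter 4) approximates $f\in C^k[-1,1]$ in degree $D\ge2k$ with error at most $(\pi/D)^k\|f^{(k)}\|_\infty$. Apply it to $\phi(at)$ with $k=\lceil L\rceil$. For the second claim, take $\frac12\mathbb E\operatorname{sgn}(\xi_1+\dots+\xi_D)$, where the $\xi_i$ are independent signs of mean $t$, and use Hoeffding's inequality. For the third, use the Taylor polynomial. ∎

A *threshold network* has activation $\frac12\operatorname{sgn}$ in place of $\phi$.

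**Lemma 17 (From Threshold to Sigmoid Networks).** *In the standard setting, if threshold networks with at most $w$ weights separate a finite set with margin greater than $\gamma$, then $\mathcal H_w$ separates it with margin $\gamma$.*

*Proof.* Multiply all weights by a factor tending to infinity, and keep the noise fixed. A neuron with zero weights outputs zero in both networks. Every other threshold neuron has an almost surely nonzero preactivation. By induction over layers and time, all outputs converge almost surely. Bounded convergence finishes the proof. ∎

We write $\mathsf e(t)=\mathbb E\operatorname{sgn}(t+Z)$. This function is odd, and $\mathsf e(t)\ge c\min\{t,1\}$ for $t\ge0$.

## B Proof of lower bounds

By Lemma 7, it suffices to construct the separated sets.

### B.1 Proof of Theorem 6, Part 1

Let $d\ge1$, let $\beta\ge2$ be a power of two, and put $n=\beta^2d$. We store arbitrary integers $\vartheta_{ij}\in[0,\beta^d)$, for $i\in[n]$ and $j\in[d]$, in a threshold network. A query $(i,j,l,b)$ asks for bit $b\in[\log_2\beta]$ of the $l$-th base-$\beta$ digit of $\vartheta_{ij}$. There are $\beta^2d^3\log_2\beta$ queries, and their answers can be chosen freely.

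**The input.** Take $q=1$, so that only the last input vector matters. It consists of the number $1/2$, the four numbers $(i,j,l,b)/(2n)$, and $2d+3$ zeros. Let $(z_0,z)$ be the noise on the zeros, and define the *guess*
$$(x,v,t,s)=nz/z_0\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R.$$
The *target* is the point at which $x$ is the $j$-th basis vector, $v$ lists the digits of $\vartheta_{ij}$, $t=i$, and $s=v_l+\beta(b-1)$. Put $\rho=1/(2(d+2)\beta^d)$.

**The network.** When $z_0>0$, an affine function of the guess has the sign of a linear function of $(z_0,z)$. The indicator that it lies in a given interval is then almost surely a difference of two neurons. With $O(n)$ neurons, the first layer supplies:

- a constant, the sign of $z_0$, and one-hot codes of $i,j,l,b$;
- the indicators that $x_{j'},v_{l'},t,s$ lie within $\rho$ of each integer in $\{0,1\}$, $\{0,\dots,\beta-1\}$, $[n]$, $\{0,\dots,n\}$, respectively;
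- for each $i'\in[n]$, the indicator of $|L_{i'}|<1/2$, where
$$L_{i'}=\sum_{j'}\vartheta_{i'j'}x_{j'}-\sum_{l'}\beta^{l'-1}v_{l'}+\beta^d(t-i').$$

Let $\hat x,\hat v,\hat t,\hat s$ be the linear combinations of these indicators that give the rounded coordinates. The second layer checks that:

1. $z_0>0$, and each coordinate of the guess is within $\rho$ of an integer in its range;
2. $\hat t=i$, and $\hat x_{j'}=\mathbf 1\{j'=j\}$ for all $j'$;
3. $|L_{i'}|<1/2$ for some $i'$;
4. $|\hat s-\hat v_{l'}-\beta(b-1)|\le2n\,\mathbf 1\{l'\ne l\}$ for all $l'$.

It also carries a constant and computes the *answer*, which is bit $\lfloor\hat s/\beta\rfloor+1$ of $\hat s\bmod\beta$. The answer is a sum of indicators. Altogether the second layer evaluates $O(d)$ linear inequalities with integer coefficients of size $O(n)$.

The third layer has two neurons, which test "all checks pass and the answer is 1" and "all checks pass and the answer is 0". The output neuron thresholds their difference. The network has at most $C_1\beta^2d^2$ weights, for an absolute constant $C_1$.

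**The margin.** Given checks 1 and 2, $L_{i'}$ differs by less than $1/2$ from the integer
$$\vartheta_{i'j}-\sum_{l'}\beta^{l'-1}\hat v_{l'}+\beta^d(i-i').$$
This integer vanishes exactly when $i'=i$ and $\hat v$ lists the digits of $\vartheta_{ij}$. So all checks pass exactly when $z_0>0$ and every coordinate of the guess is within $\rho$ of the target. The answer is then correct.

Conditional on any $z_0\in[\sigma,2\sigma]$, the coordinates of the guess are independent, with densities at least $c/n$ on $[-2n,2n]$. After enlarging $C_1$, the checks therefore pass with probability at least
$$c(c\rho/n)^{2d+2}\ge e^{-C_1d^2\log\beta}.$$

Consider the constant and query neurons of the first layer, and all neurons of the next two layers. Place their thresholds midway between consecutive possible values. Each then has a noise-free preactivation of size at least $1/4$ and a weight vector of norm $O(n^{3/2})$. This also holds when $z_0<0$, since differences of neurons are still integers. As $n\le w$ and $\sigma\le w^{-3}$, the probability that any of these neurons errs is at most $2we^{-cw^3}\le e^{-w^2}$.

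When the two third-layer neurons agree, the output has conditional mean zero. Otherwise its conditional mean has size $\frac12\mathsf e(1/(\sqrt2\sigma))\ge1/4$. Each query is thus answered with margin at least
$$\tfrac14e^{-C_1d^2\log\beta}-e^{-w^2}.$$

**The parameters.** Put $\lambda=\log(ew/\Gamma)$ and $d=\lfloor c_0\sqrt{\Gamma/\lambda}\rfloor$, for a small constant $c_0$. The hypotheses give $d\ge1$. Let $\beta$ be the largest power of two with $C_1\beta^2d^2\le w$. Since $w/d^2$ lies between $c_0^{-2}\lambda e^{\lambda-1}$ and four times that number, for small $c_0$ we have
$$\lambda/2\le\log\beta\le\lambda+\log(2/c_0),\qquad C_1d^2\log\beta\le\Gamma/2.$$
The margin exceeds $e^{-\Gamma}\ge\gamma$, and the number of queries is $\beta^2d^2\cdot d\log_2\beta\ge cw\sqrt{\Gamma\lambda}$. Lemma 17 completes the proof. ∎

### B.2 Proof of Theorem 6, Part 2

**A product gate.** For almost every $z\in\mathbb R^3$,
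$$\sum_{s\in\{\pm1\}^3:\ s_1s_2s_3=-1}\tfrac12\operatorname{sgn}\langle s,z\rangle=\operatorname{sgn}(z_1z_2z_3)\,\mathbf 1\{(|z_1|,|z_2|,|z_3|)\in\mathcal T\},$$
where $\mathcal T$ is the set of side lengths of triangles. Indeed, both sides are odd in each coordinate, and they agree on the positive orthant.

Let three neurons output $b_i/2$, with $b_i=\pm1$. Feed them to the four neurons in this sum, and threshold the sum in a further layer. If $g$ is the $\mathcal N(0,\sigma^2)$ density, the result has mean $\kappa b_1b_2b_3$, where
$$\kappa=\tfrac12\mathsf e\Big(\frac1{2\sigma}\Big)\int_{\mathcal T}\prod_{i=1}^3g(z_i-\tfrac12)\big(1-e^{-z_i/\sigma^2}\big)\,dz.$$
Restricting the integral to $[0.4,0.6]^3\subset\mathcal T$ gives $\kappa\ge c$.

**The network.** Use one state coordinate $x$ and inputs $u_0,\dots,u_n,u_{\rm on},u_{\rm one}$. With tildes denoting noisy values, the first layer computes the independent signs
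$$b_1=\operatorname{sgn}(\tilde x+\tilde u_{\rm on}),\qquad b_2=\operatorname{sgn}\tilde u_{\rm one},\qquad b_3=\operatorname{sgn}\Big(\sum_{j=1}^n\vartheta_j\tilde u_j-\tilde u_0\Big).$$
Apply the product gate, and duplicate its last neuron to give the state and the output. This uses $3n+32$ weights, so we may take $n\ge cw$.

Let $\tau$ be the largest power of two not exceeding $\min\{T,\sqrt{\log(1/\gamma)}\}$. Store arbitrary $r_j\in[\tau]$ as $\vartheta_j=(r_j-\frac12)/\tau$.

**The queries.** Fix $j$ and $f:[\tau]\to\{\pm1\}$, and put $f(\tau+1)=1$. Let $c_t=t/\tau$ if $f(t)\ne f(t+1)$, and let $c_t=0$ otherwise. Then
$$\prod_{t=1}^\tau\operatorname{sgn}(\vartheta_j-c_t)=\prod_{t=r_j}^\tau f(t)f(t+1)=f(r_j).$$
In the $t$-th of the last $\tau$ steps, set $u_j=u_{\rm one}=1/2$ and $u_0=c_t/2$. In the first of these steps, also set $u_{\rm on}=1/2$. All other inputs are zero.

Before these steps the state is symmetric, so the first step has $\mathbb Eb_1\ge c$. In each later step, $\mathbb Eb_1=2\mathsf e(1/(2\sqrt2\sigma))\,\mathbb Ex$. Throughout, $\mathbb Eb_2\ge c$, while $\mathbb Eb_3$ has the sign of $\vartheta_j-c_t$ and size at least $c/(\tau\sqrt w)$. The expected output therefore has sign $f(r_j)$ and size at least $(c/(\tau\sqrt w))^\tau$. This exceeds $\gamma$, because $\tau^2$ and $w$ are at most $\log(1/\gamma)$ and $w\ge C$.

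Letting $f(r)$ range over the binary digits of $r-1$ separates $n\log_2\tau$ sequences. Lemma 17 completes the proof. ∎

### B.3 Proof of Theorem 6, Part 3

Put $R=(\log(1/\gamma))^{2/3}$, $\tau=\min\{T-1,\lfloor\log_3R\rfloor\}$ and $n=\lfloor(w-110)/22\rfloor$. Since $R\ge w^{2/3}$, we may assume that $R$ is large and that $R\ge2\sqrt n$.

**The network.** Let $\omega=e^{2\pi\mathrm i/5}$, and for $\zeta\in\mathbb C$ define
$$F(\zeta)=-\sum_{l=0}^4\omega^{3l}\phi\big(R^{-2}\operatorname{Re}(\omega^{-l}\zeta)\big).$$
We always have $|F|\le5/2$. For $|\zeta|\le R$, the arguments of $\phi$ lie in its cubic range. Expanding, and using $\sum_l\omega^{ml}=0$ for $m=2,4,6$, gives
$$F(\zeta)=\kappa\zeta^3,\qquad\kappa=\tfrac58b_\phi R^{-6}.$$

The network has one layer, ten state coordinates $x_l,x_l'$, and $2n$ inputs $u_j,u_j'$. It stores angles $\alpha_1,\dots,\alpha_n$. From the noisy values at time $t$, form
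$$\zeta_t=-\sum_l\omega^{3l}(\tilde x_l+\tilde x_l'),\qquad v_t=n^{-1/2}\sum_je^{\mathrm i\alpha_j}(\tilde u_j+\mathrm i\tilde u_j').$$
The new state consists of the ten activations appearing in $F(\zeta_t)$ and $F(v_t)$. The output neuron computes $\phi(\lambda\operatorname{Re}\zeta_t)$, where $\lambda=R^{-8R}$. This uses $11(2n+10)\le w$ weights, and
$$\zeta_0=\xi_0,\qquad\zeta_{t+1}=F(\zeta_t)+F(v_t)+\xi_{t+1},$$
where $\xi_t$ comes from the state noise.

**The moments.** Put $a_t=\mathbb Ev_t$. Our inputs will have $|a_t|\le1$. The variables $\xi_t$ and $v_t-a_t$ are independent centered complex Gaussians of bounded variance. Their squares have mean zero, so they are rotation invariant. Adding one of them to the argument of a complex polynomial therefore leaves the mean of that polynomial unchanged.

The variable $Y=\max\{|\zeta_t|,|v_t|\}$ satisfies $\mathbb Ee^{Y^2/C}\le C$. For $1\le k\le R$, Cauchy–Schwarz gives
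$$\mathbb E\big[(5^k+Y^{3k})\mathbf 1\{Y>R\}\big]\le\varepsilon_0:=e^{-cR^2}.$$
Now use $\mathbb E\zeta_{t+1}^k=\mathbb E(F(\zeta_t)+F(v_t))^k$ and split according to whether $Y\le R$. For all $t$ and $1\le k\le R$, we obtain
$$\big|\mathbb E\zeta_{t+1}^k-\kappa^k\,\mathbb E(\zeta_t^3+a_t^3)^k\big|\le\varepsilon_0,\qquad|\mathbb E\zeta_t^k|\le R^{-2k}+\varepsilon_0.\tag{B.1}$$
The second inequality uses $2\kappa R^3\le R^{-2}$.

**The queries.** For $(j,s)\in[n]\times[\tau]$, set $u_j=1/2$ at time $t_0=T-1-s$, and set every other input to zero. Then $a=a_{t_0}=e^{\mathrm i\alpha_j}/(2\sqrt n)$ has $|a|\ge1/R$. Let $k=3^{s-1}$. Applying the first inequality of (B.1) $s$ times gives
$$\big|\mathbb E\zeta_{T-1}-\kappa^{(3^s-1)/2}\,\mathbb E(\zeta_{t_0}^3+a^3)^k\big|\le s\varepsilon_0.$$
The binomial theorem and the second inequality give
$$\big|\mathbb E(\zeta_{t_0}^3+a^3)^k-a^{3k}\big|\le|a|^{3k}\big((1+R^{-3})^k-1\big)+2^k\varepsilon_0.$$
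The number $\lambda_s=\kappa^{(3^s-1)/2}|a|^{3^s}$ is at least $\lambda$, and $(s+2^k)\varepsilon_0\le\lambda/8$. Hence
$$|\mathbb E\zeta_{T-1}-\lambda_se^{\mathrm i3^s\alpha_j}|\le\lambda_s/4.$$

Tripling maps each of the two arcs $\{\alpha:\pm\cos\alpha\ge1/2\}$ onto the circle. Given labels $y_{js}$, we can therefore choose preimages for $s=\tau,\dots,1$ in turn and find $\alpha_j$ with $y_{js}\cos(3^s\alpha_j)\ge1/2$ for all $s$. Since $|\phi(t)-a_\phi t|\le C|t|^3$ on $\mathbb R$, the expected output $h$ on query $(j,s)$ satisfies
$$y_{js}h\ge a_\phi\lambda^2/4-C\lambda^3\ge e^{-R^{3/2}}=\gamma.$$
This separates $n\tau\ge cw\min\{T,\log\log(1/\gamma)\}$ sequences. ∎

## C Proof of upper bound

### C.1 Proof of Lemma 13

Add to the $\ell_i$ the $d+1$ affine functions that define $S$. List all $d\times d$ minors of the matrix of linear parts, and all $(d+1)\times(d+1)$ minors of the full coefficient matrix. There are $\binom{k+d+1}d+\binom{k+d+1}{d+1}=J$ of them. Fix a cell of this list, and let $\Pi$ be the product of the $d\times d$ minors that are nonzero on it.

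Each set $X$ of $d$ functions with a nonzero minor has a unique common zero $z_X$. By Cramer's rule, $\Pi z_X$ is a polynomial vector of degree at most $Jd\Delta$. The value of any other function at $z_X$ is, up to a fixed sign, a ratio of listed minors. Its sign is therefore constant on the cell.

In particular, the cell determines which $\ell_i$ vanish at every vertex of $S$, and hence identically. Each of these imposes either no condition or an impossible one. A region is thus either null throughout the cell, or equal up to a null set to the polytope $Q$ given by the corresponding weak inequalities.

Every face of $Q$ is the convex hull of those $z_X\in Q$ at which a prescribed set of the functions vanishes. So the face lattice is constant on the cell, as is the set of indices $X$ that belong to each face. If $\dim Q<d$, the integral is zero. Otherwise, let $c_F$ be the average of the $z_X$ in a face $F$. This point lies in the relative interior of $F$, so the simplices $\operatorname{conv}(c_{F_0},\dots,c_{F_d})$ over all flags $F_0\subset\dots\subset F_d$ triangulate $Q$.

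The determinant of each simplex is continuous and nonzero on the connected cell, so its sign is constant. Changing variables to a standard simplex expresses $\int_QP$ as a fixed polynomial of degree at most $D+d$ in the coordinates of the $z_X$. Multiplying by $\Pi^{D+d}$ proves the claim. ∎

### C.2 Proof of Theorem 14

Write $\bar z=(z,1)$, let $c_i$ be the rows of $A(\theta)$, and put $\ell_i(z)=\langle c_i,\bar z\rangle$. Let $g$ be the $\mathcal N(0,\varsigma^2)$ density. It satisfies $\|g(\cdot-a)-g(\cdot-a')\|_1\le|a-a'|/\varsigma$.

**Step 1: truncation.** Set $R_1=R+\sqrt{\log(16w/\alpha)}$ and
$$S=\Big\{z:\ z_j\ge-R_1\text{ for all }j,\ \sum_jz_j\le dR_1\Big\}.$$
For $x\in[-R,R]^d$, the point $z=x+\varsigma Z$ lies outside $S$ with probability at most $\alpha/8$. On $S$ we have $\|\bar z\|_2\le G:=3wR_1$.

Put $\tau=\alpha\varsigma/(8w3^w)$, so that $\log(1/\tau)\le N^{O(1)}$. Choose $1\le B=O(\log(1/\tau))$ with $|\phi-\frac12\operatorname{sgn}|\le\tau$ outside $[-B,B]$. Let $\tilde\phi$ equal $\frac12\operatorname{sgn}$ there, and on $[-B,B]$ let it be the polynomial of Lemma 16(1) with error $\tau$. Define
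$$f_i=g\big(y_i-\tilde\phi(\ell_i(z))\big),\qquad F^0(z,y)=\mathbf 1_S(z)\prod_{i=1}^nf_i.$$
Then $\mathbb E_zF^0(z,\cdot)$ is within $\alpha/8+n\tau/\varsigma\le\alpha/4$ of $K_\theta(x,\cdot)$ in $L^1$.

Call the layer *narrow* if $\min\{n,d\}\le r$. Every layer is narrow when $r=\lfloor\sqrt w\rfloor$. For a narrow layer, set $F=F^0$ and go to Step 5. In Steps 2–4 we assume $n,d>r$ and put
$$G_1=G\sqrt{1+r},\qquad\rho=\frac{\alpha^{1/r}\varsigma}{16wG_1^2}.$$
Note that $1/\rho\le N^{O(1)}$.

**Step 2: nested slabs.** We recursively define *active* sets $I\subseteq[n]$, each with a region $Q_I$ and an invertible matrix $H_I$. The empty set is active, with $Q_\emptyset=S$ and $H_\emptyset=G\cdot\mathrm{Id}_{d+1}$.

Let $I$ be active with $|I|<r$, and let $i$ exceed every element of $I$. Put $v=H_I^\top c_i$ and $s=\|v\|_\infty$. If $\rho s\ge B$, declare $I\cup\{i\}$ active and set
$$Q_{I\cup\{i\}}=Q_I\cap\{|\ell_i|\le\rho s\},\qquad H_{I\cup\{i\}}=H_I\Big(\mathrm{Id}-(1-\rho)\frac{vv^\top}{\|v\|_2^2}\Big).$$
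Otherwise $I\cup\{i\}$ is not active, and we set $Q_{I\cup\{i\}}=\emptyset$. We claim that
$$\|H_I^{-1}\bar z\|_2^2\le1+|I|\qquad\text{for all }z\in Q_I.\tag{C.1}$$
This holds for $I=\emptyset$. For the induction step, let $\xi=H_I^{-1}\bar z$, so that $\ell_i(z)=\langle v,\xi\rangle$. The update multiplies the component of $\xi$ along $v$ by $1/\rho$. On the slab, this increases $\|\xi\|_2^2$ by at most $\ell_i(z)^2/(\rho^2\|v\|_2^2)\le1$.

By (C.1), $|\ell_i|\le\sqrt{r(d+1)}\,s\le2ws$ on $Q_I$. We now define a polynomial substitute $a_{I,i}(z)$ for neuron $i$.

- If $\rho s\ge B$, evaluate the polynomial of Lemma 16(2), with gap $\rho/(2w)$ and error $\tau$, at $\ell_i(z)/(2ws)$.
- If $\rho s<B$, evaluate the polynomial of Lemma 16(1), for $[-2wB/\rho,2wB/\rho]$ and error $\tau$, at $\ell_i(z)$.

In both cases the degree is at most $N^{O(1)}$, and
$$|a_{I,i}|\le1\ \text{ on }Q_I,\qquad|a_{I,i}-\tilde\phi(\ell_i)|\le2\tau\ \text{ on }Q_I\setminus Q_{I\cup\{i\}}.\tag{C.2}$$

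**Step 3: the probability of $r$ nested slabs.** We show that for every active $I$ with $|I|=r$,
$$\Pr[x+\varsigma Z\in Q_I]\le G_1(2G_1\rho/\varsigma)^r.\tag{C.3}$$
We may assume that $Q_I$ contains a point $z_0$. The matrix $V=GH_I^{-1}$ is a product of $r$ rank-one perturbations of the identity, and $\det V=\rho^{-r}$. Let $V_0$ consist of its first $d$ columns, and let $\lambda_1\ge\dots\ge\lambda_d$ be the singular values of $V_0$.

Since $V-\mathrm{Id}$ has rank at most $r$, the map $V_0$ is an isometry on a subspace of codimension at most $r$. Hence $\lambda_{r+1}\le1$. Together with (C.1), this gives
$$\rho^{-r}=\det[V_0,V\bar z_0]\le\|V\bar z_0\|_2\prod_{j\le d}\lambda_j\le G_1\prod_{j\le r}\lambda_j.$$
Every $z\in Q_I$ satisfies $\|V_0(z-z_0)\|_2\le2G_1$. Its coordinate along the $j$-th right singular vector thus lies in a fixed interval of length $4G_1/\lambda_j$. For the Gaussian point these events are independent, and the $j$-th has probability at most $2G_1/(\lambda_j\varsigma)$. Multiplying over $j\le r$ proves (C.3).

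**Step 4: expansion.** Write $g_{I,i}=g\big(y_i-a_{I\cap[i-1],i}(z)\big)$. For active $I\subseteq[k]$, define
$$F_I^k=\mathbf 1_{Q_I}(z)\prod_{i\in I}(f_i-g_{I,i})\prod_{i\in[k]\setminus I}g_{I,i}\prod_{i>k}f_i.$$
When $|I|=r$ we use this only for $k=\max I$, so every factor is defined. The factors depend on different coordinates of $y$, and therefore $\|F_I^k\|_{L^1(dy)}\le2^{|I|}\mathbf 1_{Q_I}(z)$. Let $F^k$ be the sum of $F_I^k$ over active $I\subseteq[k]$ with $|I|<r$. For $k=0$ this agrees with Step 1.

Take an active $I\subseteq[k-1]$ with $|I|<r$. On $Q_{I\cup\{k\}}$, the difference $F_I^{k-1}-F_I^k$ equals $F^k_{I\cup\{k\}}$. Elsewhere its $L^1(dy)$ norm is at most $2^{|I|}\cdot2\tau/\varsigma$, by (C.2). Passing from $F^{k-1}$ to $F^k$ thus discards only these small terms and the terms with $|I\cup\{k\}|=r$. Summing over $k$ and using $\sum_{I\subseteq[n]}2^{|I|}=3^n$, we get
$$\|F^0-F^n\|_{L^1(dy)}\le\frac{2n3^n\tau}\varsigma+2^r\sum_{I\text{ active},\ |I|=r}\mathbf 1_{Q_I}(z).$$
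The first term is at most $\alpha/4$. By (C.3), the second has expectation at most $(2n)^rG_1(2G_1\rho/\varsigma)^r\le\alpha/4$. Set $F=F^n$.

**Step 5: a polynomial kernel.** In both cases, $\mathbb E_zF(z,\cdot)$ is within $3\alpha/4$ of $K_\theta(x,\cdot)$ in $L^1$. Multiplying out the differences writes it as a signed sum of at most $3^n$ integrals
$$(2\pi\varsigma^2)^{-(n+d)/2}\int_{Q_I}\exp\Big(-\frac{\|z-x\|_2^2+\|y-b(z)\|_2^2}{2\varsigma^2}\Big)\,dz,$$
where a narrow layer has only the term with $Q_\emptyset=S$. Each $b_i(z)$ is either $\tilde\phi(\ell_i(z))$ or a substitute, so $|b_i|\le1$ on $Q_I$.

For $x$ and $y$ in their boxes, the exponent has size at most $N^{O(1)}$. The prefactor, the number of terms, and the volume of $S\times[-R,R]^n$ are at most $\exp(N^{O(1)})$. By Lemma 16(3), replacing the exponential by a fixed polynomial of degree $N^{O(1)}$ costs at most $\alpha/4$ in total. This defines $\widetilde K_\theta$ and proves the error bound.

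**Step 6: dependence on the weights.** For a narrow layer, the integrand is a polynomial of degree $N^{O(1)}$ in $(x,y,z,\theta)$ on each region cut out by the $2n$ functions $\ell_i\pm B$. We apply Lemma 13. The number $a=\min\{2n+1,d+1\}$ is at most $3r$, and $(2n+1)(d+1)\le6w$. Hence
$$J=\binom{2n+d+2}a\le(70w/a^2)^a\le(8w/r^2)^{3r},$$
because $(70w/a^2)^a$ increases for $a\le3\sqrt w$. So the coefficients of $\widetilde K_\theta$ are $\Lambda$-rational, with a trivial first list.

Now let $n,d>r$, so that $n,d\le w/r$. There are at most $(en/r)^r\le(ew/r^2)^r$ sets $I$ with $|I|<r$. For all of them, active or not, define polynomials in $\theta$ by $\hat H_\emptyset=H_\emptyset$, $\pi_\emptyset=1$, and
$$\hat v=\hat H_I^\top c_i,\qquad\hat H_{I\cup\{i\}}=\hat H_I\big(\|\hat v\|_2^2\,\mathrm{Id}-(1-\rho)\hat v\hat v^\top\big),\qquad\pi_{I\cup\{i\}}=\pi_I\|\hat v\|_2^2.$$
By induction, $\hat H_I$ and $\pi_I$ have degree less than $3^{|I|}$. Wherever $I$ is active, $\pi_I>0$ and $H_I=\hat H_I/\pi_I$.

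Let $\mathcal P$ contain the polynomials $\hat v_j\pm\hat v_{j'}$ and $\rho\hat v_j\pm B\pi_I$, for all $I,i,j,j'$. On a cell $\Omega$ of $\mathcal P$, induction on $|I|$ shows that the active sets are fixed and that each $s$ is a fixed ratio $\pm\hat v_j/\pi_I$.

Fix $\Omega$ and an active $I$ with $|I|<r$. Each $i\in I$ contributes the two functions $\ell_i\pm B$ and the two slab boundaries $\pi_{I\cap[i-1]}\ell_i\pm\rho\hat v_j$. On each region cut out by these $4|I|$ functions, the integrands belonging to $I$ are polynomials of degree $N^{O(1)}$ in $(x,y,z)$. Their coefficients are rational in $\theta$, of degree at most $3^rN^{O(1)}$. The only divisions are by at most $n$ values $s\ge B/\rho$, so the coefficients have a common denominator of such a degree that does not vanish on $\Omega$.

Lemma 13 applies to each $I$ with
$$J\le\binom{4r+d+1}{4r}\le(5d/r)^{4r}\le(5w/r^2)^{4r}.$$
Merge the resulting lists into $\mathcal Q_\Omega$, and multiply the denominators over all $I$. Every list size and degree is at most $N^{O(1)}(ew/r^2)^{O(r)}\le\Lambda$. ∎

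### C.3 Proof of Theorem 15

Fix an architecture and an input $U$, and pad $\theta$ to length $w$. Split each neuron's noise into two independent parts of scale $\varsigma$. The computation becomes a chain of $M=kT\le wT$ steps,
$$Y_0=\varsigma Z,\qquad Y_j=\Phi\big(A_j(\theta)(E_jY_{j-1}+\varsigma Z,1)\big)+\varsigma Z',\qquad h_\theta(U)=\mathbb E\,\mathrm{Last}(Y_M).$$
For a layer $i\ge2$, $E_j$ is the identity and $A_j=[W_i,0]$. For the first layer at time $t$, write $W_1=[W_x,W_u]$ and take
$$E_jy=(\mathrm{First}(y),0_p),\qquad A_j=\big[W_x,\ (\sigma_0/\varsigma)W_u,\ W_uu^{(t)}\big].$$
Each $A_j$ is linear in $\theta$, whatever $U$ and $\sigma_0$ are.

Let $R=C\log(wT/\eta)$. Since $\mathbb E\,\mathrm{Last}(Y_M)^2\le1$, Gaussian tails and Cauchy–Schwarz show that discarding the paths with some $\|Y_j\|_\infty>R$ changes $h_\theta(U)$ by at most $\eta/4$.

Apply Theorem 14 to every step with $\alpha=\eta/(8RwT)$. With $g_0$ the density of $Y_0$, define
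$$\tilde h_\theta(U)=\int g_0(y_0)\prod_{j=1}^M\widetilde K_{j,\theta}(E_jy_{j-1},y_j)\ \mathrm{Last}(y_M)\,dy_0\cdots dy_M,$$
where all coordinates range over $[-R,R]$. The true kernels restricted to these boxes have $L^1$ operator norm at most $1$, and each is approximated within $\alpha$. Telescoping gives
$$|h_\theta(U)-\tilde h_\theta(U)|\le\eta/4+R\big((1+\alpha)^M-1\big)\le\eta/2.$$
Moreover, $\tilde h_\theta(U)$ is a fixed multilinear form in the coefficient vectors of the $M$ kernels. By Lemma 12 it is $M\Lambda$-rational.

Suppose that $U_1,\dots,U_m$ are $\eta$-shattered with witnesses $t_i$. The functions $\tilde h_\theta(U_i)-t_i$ then attain all $2^m$ strict sign vectors as the architecture and $\theta$ vary. There are at most $2^w$ architectures, since $p_1+\dots+p_k\le w$. For each of them, these functions form an $mwT\Lambda$-rational family. Lemma 12 gives
$$2^m\le2^w(32\,mwT\Lambda)^{6w},$$
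so $m=O(w\log(wT\Lambda))$. That is,
$$\frac mw=O\Big(\log\frac{2wT}\sigma+\log\log\frac1\eta+\frac1r\log\frac1\eta+r\log\frac{ew}{r^2}\Big),\tag{C.4}$$
where the third term is absent if $r=\lfloor\sqrt w\rfloor$.

It remains to choose $r$. If $\log(1/\eta)\ge w$, take $r=\lfloor\sqrt w\rfloor$, which makes the last term $O(\sqrt w)$. Otherwise put $\Gamma=\log(1/\eta)$, $\lambda=\log(ew/\Gamma)$ and $r=\max\{1,\lfloor\sqrt{\Gamma/\lambda}\rfloor\}$. The third term is at most $2\sqrt{\Gamma\lambda}$. The last term equals $\log(ew)$ if $r=1$, and otherwise it is at most $\sqrt{\Gamma/\lambda}\,(\lambda+\log4\lambda)=O(\sqrt{\Gamma\lambda})$. In every case (C.4) gives the theorem. ∎

### C.4 Proof of Theorem 8

We use the following theorem of Mendelson and Vershynin (2003). For any class $\mathcal F$ of functions into $[-1,1]$, any probability measure $P$ and any $0<\nu<1$, the $L^2(P)$ covering number satisfies
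$$\log\mathcal N(\nu,\mathcal F,L^2(P))\le C\,\mathrm{fat}_{c\nu}(\mathcal F)\log(2/\nu),$$
with absolute constants $C$ and $c\le1$.

Let $\mathcal F$ consist of the functions $h/\gamma$, for $h\in\mathcal H_w$, clipped to $[-1,1]$. Then $\mathrm{fat}_\nu(\mathcal F)\le\mathrm{fat}_{\gamma\nu}(\mathcal H_w)$, and the ramp loss of $h$ is a $1$-Lipschitz function of the clipped value.

Put $D=w\log(2wT/\sigma)+w\mu_w(\gamma)$. Replacing $\gamma$ by $\gamma\nu$ multiplies $\log(1/\gamma)$ by at most $\log(e/\nu)$. Since $\mu_w(\gamma)\ge1$, it follows that $\mu_w(\gamma\nu)\le2\mu_w(\gamma)\log(e/\nu)$. Theorem 15 now gives
$$\sup_P\log\mathcal N(\nu,\mathcal F,L^2(P))\le CD\log^2(e/\nu).$$

Apply symmetrization, Dudley's entropy integral and McDiarmid's inequality to $m$ examples. With probability at least $1-\delta$, the empirical and expected ramp losses differ, uniformly over $\mathcal H_w$, by at most
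$$\frac C{\sqrt m}\left(\int_0^1\sqrt D\,\log(e/\nu)\,d\nu+\sqrt{\log(2/\delta)}\right)=O\left(\sqrt{\frac{D+\log(1/\delta)}m}\right).$$
This is at most $\epsilon/3$ once $m\ge C(D+\log(1/\delta))/\epsilon^2$. Any hypothesis whose empirical loss is within $\epsilon/3$ of the infimum then has excess risk at most $\epsilon$. ∎
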